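\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{float,algorithm,algpseudocode}
\usepackage[a4paper]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}
\newcommand{\one}{\mathbf 1}
\newcommand{\vol}{\operatorname{vol}}

\begin{document}

\title{Multi-period Value-at-Risk Constrained Portfolios: Exact Global
Minimization Is NP-Hard with Three Assets and Exact Local Minimization
with Four}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many assets make it NP-hard to solve exactly the
multi-period portfolio problem with finite-scenario Value-at-Risk (VaR)
constraints, proportional transaction costs, and a quadratic
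regularizer. With two assets, a global minimizer can be computed in
polynomial time. With three assets this task is NP-hard, but local
minimality can be tested in polynomial time, so finding a local
minimizer is not NP-hard unless NP${}={}$coNP. With four or more assets,
finding any local minimizer is NP-hard. The hardness results hold for
arbitrary fixed positive cost parameters and a fixed number \(S\) of
equally likely scenarios, provided that between \(1\) and \(S-4\)
exceedances are tolerated. They hold even if every period takes its
return distribution from one fixed finite catalogue. We also show that
this hardness does not survive noise. If bounded scenario returns
receive independent Gaussian perturbations of size \(\sigma\), then, for
a fixed number of assets, an exact global minimizer can be found by
solving fewer than two convex quadratic programs on average. The
expected number of further arithmetic operations is polynomial in the
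horizon, the inverse of the smallest scenario probability, the cost
parameters, and \(1/\sigma\).
\end{abstract}

\section{Introduction}

Value-at-Risk (VaR) limits are a standard way of controlling portfolio
losses. When returns are described by finitely many scenarios, such a
limit allows a few scenarios to exceed a loss threshold and leaves the
choice of these scenarios to the optimizer. The feasible set is
therefore nonconvex. Single-period problems of this kind are NP-hard
when the dimension is part of the input \cite{BR,LAN}. For a fixed
number of assets, however, only polynomially many sets of exceedances
can occur, and the single-period problem is solvable in polynomial time;
see \cite{Mat} for efficient enumeration methods.

Much of the algorithmic literature treats VaR by difference-of-convex
(DC) programming \cite{Woz,TVZ,WJKB,LJJ}. Nguyen \cite{Van} recently
extended this approach to a multi-period model in which proportional
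transaction costs link consecutive portfolios. That paper proves an
exact penalty theorem and shows that an inertial boosted DC algorithm
converges \(R\)-linearly to a critical point under a local no-ties
condition. In its experiments, three DC methods stop at different
objective values on identical instances. This raises the question of
whether an efficient method could return a global minimizer, or at least
a local one. The single-period theory does not say whether the horizon
is an obstacle in its own right.

We show that it is, and we locate the numbers of assets at which the two
tasks become NP-hard. For a fixed number \(n\) of assets, the results
are as follows.
\begin{center}
\small
\begin{tabular}{lccc}
\hline
 & \(n=2\) & \(n=3\) & \(n\geq4\)\\
\hline
find a global minimizer & polynomial & NP-hard & NP-hard\\
find a local minimizer & polynomial &
not NP-hard unless NP${}={}$coNP & NP-hard\\
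\hline
\end{tabular}
\end{center}
The hardness results need positive cost parameters and \(S\) equally
likely scenarios, of which between \(1\) and \(S-4\) may exceed the
threshold. All these parameters are fixed; in particular, they may be
those of the experiments in \cite{Van}. The return distributions come
from a fixed finite catalogue, so an instance is just a sequence of
market regimes. Thus the hardness is strong, although each period on its
own is a problem of constant size. For \(n\geq4\), it follows that no
method with polynomial-time iterations converges to local minimizers at
a linear rate with polynomial constants, unless P${}={}$NP.

The closest earlier result that we know is the NP-hardness of touring a
sequence of nonconvex planar polygons \cite{DELM}, which builds on the
path encodings of \cite{CR}. We also store a computation in the digits
of a coordinate. In those constructions the geometric data depend on the
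instance. Here they come from a finite list, and the contribution of a
regularizer of fixed weight must be cancelled. We achieve both with
symmetric expansions in base \(3/2\), a variant of rational-base
numeration \cite{AFS}. The passage from global to local hardness through
a cone follows the idea of \cite{MK,AZ}, where the variables have no
chain structure. On chains with finite state spaces, dynamic programming
finds even a global optimum; see \cite{KV} for a recent discussion. Our
two-asset algorithm is a simple relative of the methods for total
variation on trees in \cite{KPR}.

The hardness concerns exact solutions. For fixed \(n\), a grid gives a
feasible plan with additive error \(\varepsilon\) in time polynomial in
\(1/\varepsilon\). We prove that, after a Gaussian perturbation of
bounded scenario returns, inverse-polynomial accuracy leaves fewer than
two candidate sets of exceedances on average. This bound holds for any
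number of assets. For fixed \(n\), it gives an exact algorithm of
polynomial smoothed complexity \cite{ST}, counting arithmetic operations
and convex quadratic programs. Turning approximation into exact solution
under noise is an idea from the smoothed analysis of integer programs
\cite{BV,RT}. In our setting the decisions are continuous, and the same
random vectors define both the objective and the constraints.

Section~\ref{sec2} introduces the model and the basic tools.
Section~\ref{sec3} proves the worst-case classification.
Section~\ref{sec4} presents the exact algorithm and its smoothed
analysis, and Section~\ref{sec5} concludes.

\section{Preliminaries}
\label{sec2}

In this section, we state the model of \cite{Van} and describe its
feasible set as a union of polyhedra. We write \(\one\) for the vector
of ones and \(\|\cdot\|\) for the Euclidean norm.

Let \(X=\{z\in\mathbb R^n_+:\one^\top z=1\}\) with \(n\geq2\). A
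\emph{plan} is a point \(x=(x^1,\ldots,x^T)\in X^T\), and the initial
portfolio \(x^0\in X\) is given. In period \(t\), the return vector
\(\xi^t\) takes the values \(\xi_j^t\) with probabilities \(p_j^t>0\),
\(j=1,\ldots,S\), and has mean \(\mu^t\). The problem is
\begin{equation}
\label{P}
\begin{aligned}
\min_{x\in X^T}\;& f(x):=\sum_{t=1}^T\Bigl[-(\mu^t)^\top x^t
+\lambda_1\sum_{l=1}^n c_l|x_l^t-x_l^{t-1}|+\lambda_2\|x^t\|^2\Bigr]\\
\text{s.t. }\;&
\operatorname{VaR}_\alpha\bigl(-(\xi^t)^\top x^t\bigr)\leq\tau,
\quad t=1,\ldots,T,
\end{aligned}
\end{equation}
where \(\alpha\in(0,1)\), \(\lambda_1,\lambda_2>0\), and \(c_l\geq0\).
The constraint means that the loss \(-(\xi^t)^\top x^t\) exceeds
\(\tau\) with probability at most \(1-\alpha\). We denote the feasible
set by \(\Omega\) and the optimal value by \(v^*\). Note that \(f\) is
strictly convex.

We index the \(N=TS\) scenarios by pairs \(i=(t,j)\) and put
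\[
p_i:=p_j^t,\qquad a_i:=\xi_j^t+\tau\one,\qquad s_i(x):=a_i^\top x^t.
\]
The \emph{slack} \(s_i(x)\) equals \(\tau\) minus the loss in scenario
\(i\). The expected-return part of \(f\) is
\begin{equation}
\label{eq:return}
-\sum_t(\mu^t)^\top x^t=T\tau-\sum_i p_is_i(x).
\end{equation}
The \emph{pattern} of a plan is its set of exceedances
\(E(x):=\{i:s_i(x)<0\}\). A set \(J\) of scenarios is \emph{admissible}
if its total probability in each period is at most \(1-\alpha\). Then
\[
\Omega=\bigcup_{J\text{ admissible}}P_J,\qquad
P_J:=\{x\in X^T:s_i(x)\geq0\text{ for all }i\notin J\}.
\]
Minimizing \(f\) on \(P_J\) is a convex quadratic program. For rational
data, such programs can be solved exactly in polynomial time \cite{KTK}.

\begin{lemma}
\label{lem:local}
A plan \(x\in\Omega\) is a local minimizer of \eqref{P} if and only if
it minimizes \(f\) on \(P_J\) for every admissible \(J\) with
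\(x\in P_J\).
\end{lemma}

\begin{proof}
The sets \(P_J\) are closed and finite in number. Hence, near \(x\), the
set \(\Omega\) is the union of those that contain \(x\). On each of
them, local and global minimality coincide by convexity.
\end{proof}

We also need a classical formula of Steiner type. For a set \(K\) of
coordinates, let \(\Pi_K\) be the projection onto \(\mathbb R^K\).
Volumes of such projections are \(|K|\)-dimensional.

\begin{lemma}
\label{lem:steiner}
If \(C\subset\mathbb R^N\) is nonempty, compact, and convex, and
\(\eta>0\), then
\[
\vol\bigl(C+[0,\eta]^N\bigr)=\sum_K\eta^{N-|K|}\vol(\Pi_KC),
\qquad\text{where }\vol(\Pi_\varnothing C):=1.
\]
\end{lemma}

\begin{proof}
Adding a segment of length \(\eta\) in one coordinate direction
lengthens every nonempty fiber in that direction by \(\eta\). The volume
therefore grows by \(\eta\) times the volume of the projection along
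that direction. Apply this to each coordinate in turn.
\end{proof}

\section{Worst-Case Complexity and the Number of Assets}
\label{sec3}

Throughout this section, all data are rational. We first prove the two
hardness results and then show that the numbers of assets in them cannot
be lowered.

\subsection{Hardness with Three and Four Assets}

\begin{theorem}
\label{thm:hard}
Fix \(n,S,\alpha,\tau,\lambda_1,\lambda_2\), and \(c_1,\ldots,c_n>0\),
and suppose that \(k:=\lfloor(1-\alpha)S\rfloor\) satisfies
\(1\leq k\leq S-4\).
\begin{enumerate}
\item[\rm(i)] If \(n\geq3\), computing a global minimizer of \eqref{P}
is NP-hard, and deciding whether \(v^*\) is at most a given number is
NP-complete.
\item[\rm(ii)] If \(n\geq4\), computing a local minimizer of \eqref{P}
is NP-hard, and deciding whether a given feasible plan is a local
minimizer is coNP-complete.
\end{enumerate}
Each assertion holds for a fixed initial portfolio and a fixed finite
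catalogue of return distributions, each having \(S\) equally likely
scenarios.
\end{theorem}

For example, \(\alpha=0.95\) is covered for every \(S\geq20\). The proof
makes a plan execute a program on one real register. We use \(n=3\) for
(i) and \(n=4\) for (ii), and add further assets at the end.

\medskip
\noindent\textbf{Programs.}
An \emph{instruction} is one of the following conditions on an input
\(u\), an output \(r\), and a unit \(h\), where
\(\delta\in\{0,\pm1,\pm2\}\):
\begin{equation}
\label{eq:instr}
\begin{gathered}
r=\tfrac32(u+\delta h),\qquad r=u+\delta h,\qquad
r=\tfrac23u+\delta h,\\
r\in\{u,-u\},\qquad u=0,\qquad r=h.
\end{gathered}
\end{equation}
We call \(r\in\{u,-u\}\) the \emph{sign instruction} and \(u=0\) the
\emph{test}. A \emph{program} is a sequence of \(T\) instructions.

Let \(\beta=1/(2n)\). Put \(\iota(t)=1\) for odd \(t\) and
\(\iota(t)=2\) for even \(t\). We define a reference plan \(\bar x\),
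starting from \(\bar x^0=x^0=2\beta\one\). In period \(t\), the weight
of asset \(\iota(t)\) switches between the two values \(2\beta\) and
\(\beta\). If \(n=4\), the weight of asset \(4\) drops to \(\beta\) in
period \(1\) and then stays there. Asset \(3\) balances the budget. We
call these trades \emph{scheduled}. Every weight of \(\bar x\) and the
size of every scheduled trade are at least \(\beta\).

For an arbitrary plan \(x=\bar x+d\), with \(d^0=0\), define
\[
u_t:=d^t_{\iota(t-1)},\qquad r_t:=d^t_{\iota(t)},\qquad
e_t:=u_t-r_{t-1},
\]
so that \(r_0=0\). Let \(e(d)\) be the sum of \(|x_l^t-x_l^{t-1}|\) over
all pairs \((t,l)\) with no scheduled trade. Then
\(\sum_t|e_t|\leq e(d)\). Put \(\underline c:=\lambda_1\min_lc_l\), and
define the unit \(h_t\) and a reward \(\varpi\) by
\[
\begin{aligned}
h_t&:=h:=\min\{\beta/8,\ \underline c/(108\lambda_2)\},
&\varpi&:=0,&&\text{if }n=3,\\
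h_t&:=d_4^t,&\varpi&:=\underline c/3,&&\text{if }n=4.
\end{aligned}
\]
For \(n=4\), we have \(|h_t-h_1|\leq e(d)\).

\begin{lemma}
\label{lem:embed}
There is a finite catalogue of distributions with the following
property. For every program, one can select in polynomial time a
distribution from the catalogue for each period so that a plan
\(\bar x+d\) is feasible if and only if each \((u_t,r_t,h_t)\) satisfies
the \(t\)-th instruction, and every plan satisfies
\begin{equation}
\label{eq:cost}
f(\bar x+d)-f(\bar x)\geq
\lambda_2\|d\|^2-\varpi r_T+\underline c\,e(d).
\end{equation}
Equality holds if \(e(d)=0\) and \(\|d\|_\infty\leq\beta/2\).
\end{lemma}

\begin{proof}
Let \(g_l^t=\lambda_1c_l\operatorname{sign}(\bar x_l^t-\bar x_l^{t-1})\),
where \(\operatorname{sign}0=0\), and let \(g^{T+1}=0\). Set
\(\hat\mu^t=2\lambda_2\bar x^t+g^t-g^{t+1}\), and for \(t=T\) add
\(\varpi\) to coordinate \(\iota(T)\).

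The \(t\)-th instruction has the form ``\(\ell_1(x^t)=0\) or
\(\ell_2(x^t)=0\)'' with affine functions \(\ell_1,\ell_2\). The two
functions coincide except for the sign instruction. On \(X\), every
affine function can be written as \(a^\top x^t\). Hence we can choose
the vectors \(a_i\) of period \(t\) as follows:
\begin{itemize}
\item four scenarios have the slacks \(\ell_1,-\ell_1,\ell_2,-\ell_2\);
\item \(k-1\) scenarios have \(a_i=-\one\) and always exceed;
\item the other \(S-k-3\) scenarios have
\(a_i=\frac{S}{S-k-3}(\hat\mu^t+\|\hat\mu^t\|_\infty\one)\) and never
exceed.
\end{itemize}
The number of exceedances is \(k-1\) plus the number of nonzero values
among \(\ell_1(x^t)\) and \(\ell_2(x^t)\). It is at most \(k\) exactly
when the instruction holds. The distribution depends only on the
instruction, on \(t\bmod4\), and on whether \(t=1\) or \(t=T\). Thus the
catalogue is finite.

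The first four vectors sum to zero, so \(\mu^t-\hat\mu^t\) is a multiple
of \(\one\). Since \(\one^\top d^t=0\), summation by parts gives
\[
f(\bar x+d)-f(\bar x)=\lambda_2\|d\|^2-\varpi r_T
+\sum_{t,l}\Bigl(\lambda_1c_l|x_l^t-x_l^{t-1}|
-g_l^t(x_l^t-x_l^{t-1})\Bigr).
\]
The unscheduled pairs contribute at least \(\underline c\,e(d)\) to the
last sum, and they contribute zero if \(e(d)=0\). The scheduled pairs
contribute nonnegative terms. These terms vanish when
\(\|d\|_\infty\leq\beta/2\), because no scheduled trade is then
reversed.
\end{proof}

An \emph{exact run} of a program is a sequence \(r_0=0,r_1,\ldots,r_T\)
that satisfies the instructions with \(u_t=r_{t-1}\) and a constant
unit. It determines a vector \(d\) with \(e(d)=0\), whose third
coordinates balance the budget. If \(\|d\|_\infty\leq\beta/2\), then
\(\bar x+d\) is a feasible plan.

\medskip
\noindent\textbf{Adding a long number.}
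Let \(b\) and \(D\) be positive integers with \(b\leq3^D\), and put
\(y_0=b/3^D\). Suppose that \(\nu<D\), that \(3^{D-\nu}y_\nu\) is an
integer, and that \(|y_\nu|\leq3/2\). Among the integers with the same
parity as \(3^{D-\nu}y_\nu\), let \(\delta_\nu\) be one nearest to
\(y_\nu\), and set
\[
y_{\nu+1}=\tfrac32(y_\nu-\delta_\nu).
\]
Then \(|y_\nu-\delta_\nu|\leq1\), so \(|\delta_\nu|\leq2\) and
\(|y_{\nu+1}|\leq3/2\). Moreover,
\(3^{D-\nu-1}y_{\nu+1}=\frac12\,3^{D-\nu}(y_\nu-\delta_\nu)\) is an
integer by the choice of parity. The recursion therefore ends with
\(y_D\in\{0,\pm1\}\).

The \emph{block} of \(b\) consists of the following \(2D+1\)
instructions, in this order:
\[
\begin{aligned}
r&=\tfrac32(u+\delta_\nu h)&&\text{for }\nu=0,\ldots,D-1,\\
r&=u+2y_Dh,\\
r&=\tfrac23u+\delta_\nu h&&\text{for }\nu=D-1,\ldots,0.
\end{aligned}
\]
They map each entry of the list
\begin{equation}
\label{eq:list}
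-y_0h,\ -y_1h,\ \ldots,\ -y_Dh,\ y_Dh,\ \ldots,\ y_1h,\ y_0h
\end{equation}
to the next entry. Their composition has slope one, so the block adds
\(2b\,3^{-D}h\) to the register.

\medskip
\noindent\textbf{The reduction.}
The problem \textsc{Partition} asks whether given positive integers
\(b_1,\ldots,b_Q\) admit signs with \(\sum_q\pm b_q=0\). It is
NP-complete \cite{GJ}. Let \(B=\sum_qb_q\), and let \(D\) be the least
positive integer such that
\begin{equation}
\label{eq:D}
T_0B^2\leq(4/3)^D,\qquad\text{where }T_0:=Q(2D+2)+1.
\end{equation}
Then \(D=O(1+\log B)\). Since \(T_0\geq5\), we also have
\(3B2^{-D}\leq1/2\).

The \emph{main program} has \(T_0\) instructions. For \(q=1,\ldots,Q\),
it applies the sign instruction and then the block of \(b_q\). It ends
with the test. The input of the test in an exact run is
\(2\cdot3^{-D}h\sum_q\pm b_q\), and every choice of signs whose last
sign is positive can be produced. Hence a solvable \textsc{Partition}
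instance gives an exact run, in which we let the test have output zero.
The next lemma covers the opposite case.

\begin{lemma}
\label{lem:gap}
Suppose that the \textsc{Partition} instance has no solution and that
the program begins with the main program. Then every feasible plan
satisfies
\[
2\cdot3^{-D}h\leq e(d)\quad\text{if }n=3,\qquad
2\cdot3^{-D}|h_1|\leq(1+3T_0)\,e(d)\quad\text{if }n=4.
\]
\end{lemma}

\begin{proof}
For each sign instruction, fix an alternative that the plan satisfies.
For \(t<T_0\), we then have \(r_t=m_tu_t+o_th_t\) with \(|o_t|\leq3\).
Put \(M_t=m_t\cdots m_{T_0-1}\) and \(M_{T_0}=1\). In every block, the
factors \(3/2\) precede equally many factors \(2/3\), so
\(|M_t|\leq1\). Unrolling \(u_{t+1}=r_t+e_{t+1}\) and using the test, we
obtain
\[
0=u_{T_0}=\sum_{t<T_0}M_{t+1}o_th_1
+\sum_{t<T_0}M_{t+1}o_t(h_t-h_1)+\sum_{t\leq T_0}M_te_t.
\]
The first sum is \(2\cdot3^{-D}h_1\sum_q\pm b_q\), so its modulus is at
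least \(2\cdot3^{-D}|h_1|\). The second sum vanishes for \(n=3\) and has
modulus at most \(3T_0e(d)\) for \(n=4\). The third has modulus at most
\(e(d)\).
\end{proof}

For \(n=3\), this gap is exponentially small, whereas the regularizer
has a fixed weight. The antisymmetry of the list \eqref{eq:list} removes
its first-order effect. Define \(\hat d\) as follows. In the periods of
a block, the input and output \((\hat u_t,\hat r_t)\) of \(\hat d^t\)
are consecutive entries of \eqref{eq:list}, and the third coordinate is
\(-\hat u_t-\hat r_t\). In all other periods, \(\hat d^t=0\).

\begin{lemma}
\label{lem:cancel}
For \(n=3\) and the main program, every feasible plan satisfies
\[
|\langle\hat d,d-\hat d\rangle|\leq27h\,e(d).
\]
\end{lemma}

\begin{proof}
Consider one block and number its periods by \(t=1,\ldots,2D+1\). Put
\(t'=2D+2-t\), \(\tilde u_t=u_t-\hat u_t\), and
\(\tilde r_t=r_t-\hat r_t\). By \eqref{eq:list},
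\(\hat u_{t'}=-\hat r_t\) and \(\hat r_{t'}=-\hat u_t\). The
contribution of the block to the inner product is therefore
\begin{equation}
\label{eq:pair}
\sum_t\bigl[(2\hat u_t+\hat r_t)\tilde u_t
+(\hat u_t+2\hat r_t)\tilde r_t\bigr]
=\sum_t(2\hat u_t+\hat r_t)(\tilde u_t-\tilde r_{t'}).
\end{equation}

Let \(H_t=\min\{t-1,2D+2-t\}\). Assign the height \(H_t\) to
\(\tilde u_t\) and the height \(H_{t+1}\) to \(\tilde r_t\). Both \(d\)
and \(\hat d\) satisfy the instructions of the block, so
\[
\tilde r_t=(3/2)^{H_{t+1}-H_t}\tilde u_t,\qquad
\tilde u_t=\tilde r_{t-1}+e_t\quad(t\geq2).
\]
Multiply each term of the sequence
\(\tilde u_1,\tilde r_1,\tilde u_2,\tilde r_2,\ldots\) by \(2/3\) raised
to its height. The resulting sequence changes only by the increments
\((2/3)^{H_s}e_s\). The terms \(\tilde u_t\) and \(\tilde r_{t'}\) both
have height \(H_t\), and all terms between them have height at least
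\(H_t\). Hence
\[
|\tilde u_t-\tilde r_{t'}|\leq
\sum_{s:\,H_s\geq H_t}(2/3)^{H_s-H_t}|e_s|.
\]
Each value of \(H_t\) occurs at most twice, so summing over \(t\) gives
at most \(6\sum_s|e_s|\). Since \(|2\hat u_t+\hat r_t|\leq9h/2\), the
modulus of \eqref{eq:pair} is at most \(27h\sum_s|e_s|\). Summing over
the blocks proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Membership in NP and in coNP follows by guessing an admissible set
\(J\), minimizing \(f\) on \(P_J\), and, for (ii), applying
Lemma~\ref{lem:local}.

\emph{Three assets.} Use the main program, and put
\(v_0=f(\bar x)+\lambda_2\|\hat d\|^2\). This number is computable in
polynomial time. We have
\begin{equation}
\label{eq:expand}
\|d\|^2=\|\hat d\|^2+2\langle\hat d,d-\hat d\rangle+\|d-\hat d\|^2
\end{equation}
and \(54\lambda_2h\leq\underline c/2\). By \eqref{eq:cost} and
Lemma~\ref{lem:cancel}, every feasible plan therefore satisfies
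\(f(\bar x+d)\geq v_0+\frac12\underline c\,e(d)\). If the
\textsc{Partition} instance has no solution, Lemma~\ref{lem:gap} yields
\[
v^*\geq v_0+\underline c\,h\,3^{-D}.
\]

If it has a solution, take the corresponding exact run. Between blocks,
the register has modulus at most \(2B3^{-D}h\). At the start of a block,
it differs from the first entry of \eqref{eq:list} by at most
\(3B3^{-D}h\). Within the block, this difference grows by a factor of at
most \((3/2)^D\). Thus all inputs and outputs of \(d-\hat d\) have
modulus at most \(3B2^{-D}h\leq h/2\). It follows that
\(\|d\|_\infty\leq4h\leq\beta/2\), so the plan is feasible and equality
holds in \eqref{eq:cost}. The inner product in \eqref{eq:expand}
vanishes by Lemma~\ref{lem:cancel}. Using \eqref{eq:D}, we obtain
\[
v^*\leq v_0+6\lambda_2T_0(3B2^{-D}h)^2
\leq v_0+\tfrac12\underline c\,h\,T_0B^24^{-D}
\leq v_0+\tfrac12\underline c\,h\,3^{-D}.
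\]
This proves (i) for \(n=3\).

\emph{Four assets.} Let \(D'\) be the least integer with
\((3/2)^{D'}\geq3^D(1+3T_0)\). Append to the main program the
instruction \(r=h\), followed by \(D'\) copies of \(r=\frac23u\). All
instructions are now homogeneous in \(d\). Hence \(\Omega\) is
star-shaped about \(\bar x\).

Suppose that the \textsc{Partition} instance has a solution. Its exact
run with a small unit \(h>0\) gives a feasible plan with \(d=O(h)\) and
\[
f(\bar x+d)-f(\bar x)=-\varpi(2/3)^{D'}h+O(h^2)<0.
\]
Thus \(\bar x\) is not a local minimizer.

Suppose that it has no solution. By Lemma~\ref{lem:gap}, every feasible
plan satisfies
\[
r_T\leq(2/3)^{D'}|h_{T_0+1}|+e(d)
\leq(2/3)^{D'}|h_1|+2e(d)\leq3e(d).
\]
Since \(\varpi=\underline c/3\), inequality \eqref{eq:cost} shows that
\(\bar x\) is a global minimizer. Let \(x\neq\bar x\) be feasible. The
open segment between \(x\) and \(\bar x\) is feasible, and \(f<f(x)\) on
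it by strict convexity. Hence \(\bar x\) is the only local minimizer.
Comparing any local minimizer with \(\bar x\) therefore decides
\textsc{Partition}. This proves (ii) for \(n=4\).

\emph{Further assets.} Give each additional asset initial weight zero.
In every scenario, let its return be that of asset \(1\) minus
\(C_0:=2\lambda_1\|c\|_1+2\lambda_2+1\). Moving a weight \(\theta>0\)
from such an asset to asset \(1\) in one period lowers every loss of
that period by \(C_0\theta\). It raises the transaction costs and the
regularizer by at most \((C_0-1)\theta\) in total. Thus no local
minimizer holds an additional asset, and every local or global minimizer
is one of the original instance. Both reductions carry over.
\end{proof}

\begin{corollary}
\label{cor:rate}
Consider the instances of Theorem~\ref{thm:hard}{\rm(ii)}. Unless
\(\mathrm P=\mathrm{NP}\), no algorithm has both of the following
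properties. Its \(K\)-th iterate \(x_K\) is computable in time
polynomial in \(T\) and \(K\). There is a local minimizer \(x_\infty\)
with \(\|x_K-x_\infty\|\leq C\omega^K\) for all \(K\), where
\(0<\omega<1\) and both \(\log C\) and \(1/(1-\omega)\) are bounded by a
polynomial in \(T\).
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:local}, \(x_\infty\) is the unique minimizer of \(f\)
on some \(P_J\). It is therefore rational and of polynomial size. Hence,
for some polynomial \(q\), either \(x_\infty=\bar x\) or
\(\|x_\infty-\bar x\|\geq2^{-q(T)}\). Polynomially many iterations would
distinguish these cases and decide \textsc{Partition}.
\end{proof}

\begin{remark}
Theorem~\ref{thm:hard}{\rm(i)} also applies to the penalized DC
formulation of \cite{Van}, with a fixed penalty parameter. Indeed, by
\cite[Lemma~3.1]{Van} with \(T=1\), the distance from a portfolio to the
nonempty feasible set of a period is at most a constant times its VaR
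violation. One constant serves the whole finite catalogue. The Lipschitz
constant of \(f\) in each \(x^t\) is also independent of \(T\). Any
penalty parameter larger than the product of these two constants is
therefore exact for every horizon.
\end{remark}

\subsection{Tractability with Two and Three Assets}

In this subsection, the scenarios, their probabilities, and all
parameters other than \(n\) are part of the input.

\begin{theorem}
\label{thm:two}
For \(n=2\), one can compute a global minimizer of \eqref{P}, or detect
infeasibility, in polynomial time.
\end{theorem}

\begin{proof}
Write \(x^t=(z_t,1-z_t)\). Then
\(f=\sum_tq_t(z_t)+\lambda\sum_t|z_t-z_{t-1}|\), where the \(q_t\) are
strictly convex quadratics and \(\lambda=\lambda_1(c_1+c_2)\). Let \(V\)
consist of \(0\), \(1\), \(z_0\), and the zeros of the nonconstant
slacks.

Take a global minimizer and a maximal interval \([s,t]\subseteq[1,T]\)
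of periods on which it has a constant value \(\zeta\). If
\(\zeta\notin V\), a small common shift of \(z_s,\ldots,z_t\) preserves
feasibility, and \(f\) is differentiable in this shift. Hence
\[
\sum_{r=s}^tq_r'(\zeta)\in\{0,\pm\lambda,\pm2\lambda\}.
\]
This leaves at most five values of \(\zeta\) for each interval. Every
\(z_t\) thus belongs to an explicit set of \(O(TS+T^2)\) rational
numbers. Dynamic programming over the feasible members of this set
solves the problem.
\end{proof}

\begin{theorem}
\label{thm:three}
For \(n=3\), one can decide in polynomial time whether a given feasible
plan is a local minimizer of \eqref{P}. Consequently, computing a local
minimizer is not NP-hard, even under polynomial-time Turing reductions,
unless \(\mathrm{NP}=\mathrm{coNP}\).
\end{theorem}

\begin{proof}
Let \(x\) be feasible, and let \(W=\{v\in\mathbb R^3:\one^\top v=0\}\).
Let \(\mathcal L\) be the family of lines in the plane \(W\) given by
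\(v_l=0\), \(l=1,2,3\), and by the nontrivial equations
\(a_i^\top v=0\). Let \(K_t\subseteq W\) be the cone of feasible
directions at \(x^t\) in period \(t\). It is closed, and membership in
it depends only on the signs of the numbers \(v_l\) and \(a_i^\top v\).
By Lemma~\ref{lem:local}, \(x\) is a local minimizer if and only if the
directional derivative
\[
f'(x;d)=\sum_t\bigl[\langle w^t,d^t\rangle+\psi_t(d^t-d^{t-1})\bigr],
\qquad d^0=0,
\]
is nonnegative on \(K_1\times\cdots\times K_T\). Here the vectors
\(w^t\) collect the differentiable terms, and
\(\psi_t(v)=\lambda_1\sum c_l|v_l|\), summed over the assets with
\(x_l^t=x_l^{t-1}\).

We first show that it suffices to consider directions in which every
\(d^t\) lies on a line of \(\mathcal L\). Cut \(W^T\) by the hyperplanes
\(\{d^t\in L\}\), \(L\in\mathcal L\), and \(\{d_l^t=d_l^{t-1}\}\). The
closed faces of this arrangement are pointed cones on which
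\(f'(x;\cdot)\) is linear, and \(\prod_tK_t\) is a union of such faces.
If the derivative is negative somewhere on \(\prod_tK_t\), it is
therefore negative at a generator \(d\) of an extreme ray of one of
them. The hyperplanes containing \(d\) intersect in a line.

Suppose that some \(d^t\) lies on no line of \(\mathcal L\). In
particular, none of its coordinates is zero. Let \([s,s']\) be the
maximal interval containing \(t\) on which \(d^r=d^t\); then \(s\geq1\).
A nonzero vector of \(W\) has at most one zero coordinate. Hence
\(d_l^{s-1}=d_l^s\) for at most one index \(l\), and, if \(s'<T\),
\(d_{l'}^{s'+1}=d_{l'}^{s'}\) for at most one index \(l'\). If there is
no such index, choose it arbitrarily. For \(v\in W\), define
\[
\tilde d^r=
\begin{cases}
(v_l/d_l^t)\,d^r,&r<s,\\
v,&s\leq r\leq s',\\
(v_{l'}/d_{l'}^t)\,d^r,&r>s'.
\end{cases}
\]
Every hyperplane of the arrangement that contains \(d\) also contains
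\(\tilde d\). These vectors form a two-dimensional space, which is a
contradiction.

Now let \(\mathcal R\) consist of \(0\) and one rational generator of
each half-line of each member of \(\mathcal L\). For
\(v\in\mathcal R\), let \(U_t(v)\in[-\infty,\infty)\) be the infimum of
the terms of \(f'(x;d)\) with index greater than \(t\). The infimum is
taken over \(d^t=v\) and \(d^r\in K_r\cap\bigcup\mathcal L\) for
\(r>t\). Then \(U_T=0\), and positive homogeneity gives
\[
U_{t-1}(v)=\min_{v'\in\mathcal R\cap K_t}\ \inf_{\theta>0}
\bigl\{\psi_t(\theta v'-v)
+\theta\bigl(\langle w^t,v'\rangle+U_t(v')\bigr)\bigr\}.
\]
If \(U_t(v')\) is finite, the expression in braces is convex and
piecewise affine in \(\theta\). Its infimum is \(-\infty\) or its value
at one of the points \(0\) and \(v_l/v_l'>0\). These points do not
depend on \(U_t\), so the encoding lengths grow by only a polynomial
amount in each period. The recursion thus runs in polynomial time, and
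\(x\) is a local minimizer if and only if \(U_0(0)=0\).

The last assertion follows by the argument of \cite{MP}. Infeasibility
can be checked in polynomial time, separately for each period. Every
feasible instance has a local minimizer of polynomial size. A
nondeterministic machine can therefore guess and verify all oracle
answers in a reduction. This would place the complement of an
NP-complete problem in NP.
\end{proof}

\section{An Exact Algorithm and Its Smoothed Analysis}
\label{sec4}

The instances of Theorem~\ref{thm:hard} rely on exact ties between
scenarios and have exponentially small gaps. In this section, we show
that a small perturbation of the scenarios removes the difficulty. We
count arithmetic operations on real numbers and, separately, convex
quadratic programs.

\subsection{Enumeration of Near-Optimal Patterns}

For \(\varepsilon>0\), let
\[
\mathcal J_\varepsilon:=\{E(x):x\in\Omega,\ f(x)\leq v^*+\varepsilon\},
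\qquad
\Lambda:=\sum_t\bigl(\|\mu^t\|_1+2\lambda_1\|c\|_1+2\lambda_2\bigr).
\]
Any two plans satisfy \(|f(x)-f(y)|\leq\Lambda\|x-y\|_\infty\).

\begin{algorithm}[H]
\caption{Exact solution by pattern enumeration}
\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} an instance of \eqref{P} and \(\varepsilon>0\).
Set \(m=\lceil2\Lambda/\varepsilon\rceil\).
\State For each \(t\), cut \(X\) by the hyperplanes \(a_i^\top z=0\) of
period \(t\) and by \(z_l=q/m\), \(q=0,\ldots,m\), \(l=1,\ldots,n\). Let
\(Y_t\) contain one point from each relatively open face on which the
VaR constraint of period \(t\) holds.
\State If some \(Y_t\) is empty, report infeasibility. Otherwise, set
\(Y=Y_1\times\cdots\times Y_T\) and compute \(\hat v=\min_Yf\).
\State List
\(\mathcal K=\{E(y):y\in Y,\ f(y)\leq\hat v+\varepsilon/2\}\).
\State Minimize \(f\) on \(P_J\) for each \(J\in\mathcal K\), and return
the best solution.
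\end{algorithmic}
\end{algorithm}

\begin{proposition}
\label{prop:alg}
For every instance and every \(\varepsilon>0\), Algorithm~\ref{alg}
returns a global minimizer or correctly reports infeasibility. It solves
at most \(|\mathcal J_\varepsilon|\) convex quadratic programs. For
fixed \(n\), it uses \((2TSm)^{O(n)}(1+|\mathcal J_\varepsilon|)\)
further operations.
\end{proposition}

\begin{proof}
The signs of the slacks are constant on each face, so the feasibility
test is correct. Let \(x^*\) be a global minimizer, and replace each of
its portfolios by the chosen point of its face. This gives \(y\in Y\)
with \(E(y)=E(x^*)\) and \(f(y)\leq v^*+\varepsilon/2\). Since
\(Y\subseteq\Omega\), we obtain \(v^*\leq\hat v\leq v^*+\varepsilon/2\)
and
\[
E(x^*)\in\mathcal K\subseteq\mathcal J_\varepsilon.
\]
As \(x^*\in P_{E(x^*)}\) and \(P_J\subseteq\Omega\) for
\(J\in\mathcal K\), the output is a global minimizer.

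In fixed dimension \(n-1\), an arrangement of \(M\) hyperplanes has
\(O(M^{n-1})\) faces and can be constructed in \(M^{O(n)}\) operations
\cite{EOS}. Dynamic programming minimizes \(f\) on \(Y\), even when the
exceedances of the first \(t\) periods are prescribed. We list
\(\mathcal K\) by depth-first search over such prescriptions, retaining
one only if its minimum is at most \(\hat v+\varepsilon/2\). Every
retained prescription extends to a member of \(\mathcal K\). Hence at
most \(1+T|\mathcal K|\max_t|Y_t|\) dynamic programs are solved.
\end{proof}

\subsection{Smoothed Analysis}

\begin{assumption}
\label{ass}
The scenarios are \(\xi_j^t=\bar\xi_j^t+\sigma G_j^t\), where the
\(G_j^t\) are independent standard Gaussian vectors,
\(\|\bar\xi_j^t\|_\infty\leq1\), \(|\tau|\leq1\), and
\(0<\sigma\leq1\). The vector \(\mu^t\) is the mean of the perturbed
scenarios. All other data are deterministic, and \(p:=\min_ip_i\).
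\end{assumption}

The analysis rests on two invariances. Rescaling a vector \(a_i\) tilts
the objective and leaves the constraints unchanged. Adding a multiple of
\(\one\) to \(a_i\) moves its slack and, by \eqref{eq:return}, changes
the objective only by a constant.

For a set \(I\) of scenarios, let \(\Omega^I\) be the union of the sets
\(P_J\) over all admissible \(J\supseteq I\). This set does not depend
on the vectors \(a_i\), \(i\in I\). Let \(Z^I\) be the set of plans in
\(\Omega^I\) whose objective value is within \(\varepsilon\) of the
minimum on \(\Omega^I\). Let \(C^I\subset\mathbb R^N\) be the convex
hull of their slack vectors \(s(x)\). These sets are compact, possibly
empty, and depend semialgebraically on the data. In particular, the
volumes and pattern counts below are measurable.

The first invariance gives the following bound. Its proof uses Minty's
change of variables for monotone relations \cite{Min}.

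\begin{lemma}
\label{lem:volume}
Under Assumption~\ref{ass}, all sets \(I\) and \(K\neq\varnothing\) of
scenarios satisfy
\[
\mathbb E\vol(\Pi_KC^I)\leq\kappa^{|K|},\qquad
\kappa:=\frac{9n}{\sigma}\sqrt{\frac{2\varepsilon}{p}}.
\]
\end{lemma}

\begin{proof}
Condition on the vectors \(a_i\) with \(i\notin K\). For \(i\in K\),
write \(a_i=r_i\theta_i\) with \(r_i>0\) and \(\|\theta_i\|=1\), and fix
the directions \(\theta_i\) for the moment. Then \(\Omega^I\) does not
depend on \(r=(r_i)_{i\in K}\). For \(i=(t,j)\in K\), put
\(y_i(x)=\theta_i^\top x^t\in[-1,1]\). By \eqref{eq:return},
\[
f(x)=f_0(x)-\sum_{i\in K}p_ir_iy_i(x),
\]
where \(f_0\) does not depend on \(r\). Let \(A(r)\) be the convex hull
of \(y(Z^I)\), and let \(A(r)=\varnothing\) if some \(r_i\leq0\). Then
\(\vol(\Pi_KC^I)=\vol A(r)\prod_ir_i\).

Take one \(\varepsilon\)-optimal plan for \(r\) and one for \(r'\), and
add the two inequalities that compare them. The result is affine in each
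of \(y\) and \(y'\), so it extends to the convex hulls:
\[
\sum_{i\in K}p_i(r_i-r_i')(y_i-y_i')\geq-2\varepsilon,
\qquad y\in A(r),\ y'\in A(r').
\]
If \(r+y=r'+y'\), this gives
\(\|y-y'\|\leq\omega:=\sqrt{2\varepsilon/p}\). Thus, for every
\(w\in\mathbb R^K\), the set \(\{y:y\in A(w-y)\}\) has volume at most
\(\omega^{|K|}\).

Let \(q_i\) be the density of \(a_i\). Put
\(\chi_i(\rho)=\rho^nq_i(\rho\theta_i)\) for \(\rho>0\), and
\(\chi_i(\rho)=0\) otherwise. In polar coordinates, the desired
expectation is the integral, over the directions, of the left-hand side
below. The substitution \(w=r+y\) gives
\[
\begin{aligned}
\iint_{y\in A(r)}\prod_i\chi_i(r_i)\,dy\,dr
&\leq\omega^{|K|}\prod_i\int_{\mathbb R}
\sup_{|y_i|\leq1}\chi_i(w_i-y_i)\,dw_i\\
&\leq\omega^{|K|}\prod_i\int_{\mathbb R}\bigl(\chi_i+2|\chi_i'|\bigr).
\end{aligned}
\]
In the last step, we bounded the supremum by
\(\chi_i(w_i)+\int_{w_i-1}^{w_i+1}|\chi_i'|\).

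We have
\(|\chi_i'(\rho)|\leq n\rho^{n-1}q_i(\rho\theta_i)
+\rho^n\|\nabla q_i(\rho\theta_i)\|\) and
\(\mathbb E\|a_i\|^2\leq5n\). Integrating the \(i\)-th factor over
\(\theta_i\) therefore gives at most
\[
\mathbb E\|a_i\|+2n
+\frac{2}{\sigma^2}\,
\mathbb E\bigl[\|a_i\|\,\|a_i-\mathbb Ea_i\|\bigr]
\leq\sqrt{5n}+2n+\frac{2\sqrt5\,n}{\sigma}\leq\frac{9n}{\sigma}.
\qedhere
\]
\end{proof}

\begin{theorem}
\label{thm:count}
Under Assumption~\ref{ass}, for all \(n,S,T\) and all
\(\varepsilon>0\),
\[
\mathbb E|\mathcal J_\varepsilon|\leq
\exp\Bigl(\frac{10Nn^{3/4}}{\sigma}
\Bigl(\frac\varepsilon p\Bigr)^{1/4}\Bigr).
\]
\end{theorem}

\begin{proof}
Fix \(\eta>0\), and let \(I(x)=\{i:-2\eta\leq s_i(x)<0\}\) be the set of
slight exceedances of \(x\). Let \(F_I\) be the number of patterns of
feasible plans with \(f(x)\leq v^*+\varepsilon\) and \(I(x)=I\). Then
\(|\mathcal J_\varepsilon|\leq\sum_IF_I\). Each such plan lies in
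\(\Omega^I\). Since \(\Omega^I\subseteq\Omega\), it also lies in
\(Z^I\).

Fix \(I\). For \(i\in I\), write \(a_i=a_i^\perp+\zeta_i\one\) with
\(a_i^\perp\perp\one\). Condition on all vectors \(a_i^\perp\),
\(i\in I\), and \(a_i\), \(i\notin I\). The variables \(\zeta_i\) remain
independent, and their densities are at most
\(\phi:=\sqrt{n/(2\pi)}/\sigma\). They do not affect \(\Omega^I\), and
they change \(f\) only by a constant. Hence they do not affect \(Z^I\),
and they merely translate \(C^I\).

We can therefore choose, independently of the \(\zeta_i\), a maximal
family \(x_1,\ldots,x_\nu\in Z^I\) whose slack vectors are pairwise more
than \(\eta\) apart in the maximum norm. The cubes
\(s(x_q)+[0,\eta]^N\) are disjoint, so
\(\nu\leq\eta^{-N}\vol(C^I+[0,\eta]^N)\).

Let \(x\) be a plan counted in \(F_I\). By maximality,
\(\|s(x)-s(x_q)\|_\infty\leq\eta\) for some \(q\). For \(i\notin I\), we
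have either \(s_i(x)\geq0\) or \(s_i(x)<-2\eta\). Consequently,
\[
E(x)=I\cup\{i\notin I:s_i(x_q)<-\eta\},\qquad
s_i(x_q)\in[-3\eta,\eta]\ \text{ for all }i\in I.
\]
By the first relation, each \(q\) accounts for at most one pattern. For
each \(q\), the second relation has conditional probability at most
\((4\eta\phi)^{|I|}\). Lemmas~\ref{lem:steiner} and~\ref{lem:volume} now
give
\[
\mathbb EF_I\leq(4\eta\phi)^{|I|}\,\eta^{-N}\,
\mathbb E\vol\bigl(C^I+[0,\eta]^N\bigr)
\leq(4\eta\phi)^{|I|}(1+\kappa/\eta)^N.
\]
Summing over \(I\) and choosing \(\eta=\sqrt{\kappa/(4\phi)}\), we
obtain
\[
\mathbb E|\mathcal J_\varepsilon|\leq
(1+4\eta\phi)^N(1+\kappa/\eta)^N\leq\exp\bigl(4N\sqrt{\kappa\phi}\bigr).
\]
Finally,
\(4\sqrt{\kappa\phi}
=12\pi^{-1/4}n^{3/4}\sigma^{-1}(\varepsilon/p)^{1/4}\) and
\(12\pi^{-1/4}<10\).
\end{proof}

\begin{theorem}
\label{thm:smoothed}
Let Assumption~\ref{ass} hold, and run Algorithm~\ref{alg} with
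\(\varepsilon=p\sigma^4/((15N)^4n^3)\). Then it solves \eqref{P}
exactly, and the expected number of convex quadratic programs is less
than two. For fixed \(n\), the expected number of further operations is
bounded by a polynomial of degree \(O(n)\) in \(T\), \(1/p\),
\(1/\sigma\), \(\lambda_1\|c\|_1\), and \(\lambda_2\).
\end{theorem}

\begin{proof}
Theorem~\ref{thm:count} gives
\(\mathbb E|\mathcal J_\varepsilon|\leq e^{2/3}<2\). By
Proposition~\ref{prop:alg}, it remains to bound \(\mathbb E[AZ]\), where
\(A=(2TSm)^{O(n)}\) and \(Z=1+|\mathcal J_\varepsilon|\). Since
\(Z\leq3^N\), we have \(\mathbb EZ^{1+1/N}\leq3\,\mathbb EZ\leq9\).
H\"older's inequality yields
\(\mathbb E[AZ]\leq9(\mathbb EA^{N+1})^{1/(N+1)}\).

Each coordinate of \(\mu^t\) is Gaussian, with mean in \([-1,1]\) and
variance at most one. Hence, for \(q\geq1\),
\[
(\mathbb E\Lambda^q)^{1/q}
=O\bigl(T(n\sqrt q+\lambda_1\|c\|_1+\lambda_2)\bigr).
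\]
Apply this with \(q=O(nN)\), and use \(m\leq1+2\Lambda/\varepsilon\) and
\(S\leq1/p\).
\end{proof}

\section{Conclusion}
\label{sec5}

Proportional transaction costs can turn a sequence of constant-size VaR
problems into an NP-hard one. Under the standard complexity assumptions,
three is the least number of assets for which exact global minimization
is NP-hard, and four is the least number for exact local minimization. A
fixed finite catalogue of return distributions suffices in both cases.
After a Gaussian perturbation of bounded scenario returns, however, an
exact global minimizer can be found with expected polynomial effort for
every fixed number of assets.

Two questions remain open. For three assets, we do not know whether a
local minimizer can be found in polynomial time. In the smoothed model,
the degree of our bound grows with the number of assets, so
Algorithm~\ref{alg} is not a practical replacement for DC methods on
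large portfolios. It would be useful to know whether the exponent of the
horizon can be made independent of \(n\) while the dependence on
\(1/\sigma\) stays polynomial.

\end{document}
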